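# Wasserstein Soft Label Propagation on Hypergraphs: The Round Complexity of Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Asoodeh, Huang and Evans cast Wasserstein propagation on hypergraphs as message passing and asked how efficient this is. We determine, up to one logarithm, how many rounds the best message-passing algorithm needs to come within a factor $1+\epsilon$ of the optimum. Let $n$ be the size of the hypergraph and $\kappa$ its condition number. For distributions on $\mathbb R^d$ with $d\ge3$, the answer is $\widetilde\Theta(\sqrt\kappa/\epsilon)$ whenever $\kappa/\epsilon\le\sqrt n$. It is exactly $\Theta(\epsilon^{-1}\log n)$ in this range when $\kappa$ is bounded, and exactly $\Theta(\kappa\epsilon^{-1}\log n)$ when $n$ is large in terms of $\kappa$ and $\epsilon$. On the graphs used in the lower bounds, one-dimensional labels need only $O(\sqrt\kappa\log(1/\epsilon))$ rounds. The lower bounds allow unlimited messages and unlimited local computation.

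## I. Introduction

Label propagation suits large networks because it is local: every vertex repeatedly updates its label from those of its neighbors. Wasserstein propagation [SRGB14] applies this idea to *soft labels*, which are probability distributions. Gao, Asoodeh, Huang and Evans [GAHE18] extended it to a hypergraph $H=(V,\mathcal E)$. Given samples $(v_i,\mu_i)\in V\times\mathcal P_2(\mathbb R^d)$, $i\le m$, one minimizes
$$
J(f)=\frac1m\sum_{i=1}^mW^2(\mu_i,f_{v_i})+\gamma\sum_{E\in\mathcal E}\ \min_\nu\frac1{|E|}\sum_{v\in E}W^2(f_v,\nu)\tag{1}
$$
over $f:V\to\mathcal P_2(\mathbb R^d)$, where $W$ is the 2-Wasserstein distance. They proposed a min-sum scheme and an alternating barycenter scheme. They noted that min-sum converges on trees, and left the scalability and efficiency of message passing open.

For $d=1$, quantile functions turn (1) into a linear system. On a fully labelled instance, message passing then converges linearly, in a number of rounds that is independent of $n$ and proportional to $\sqrt\kappa$. Since (1) is convex under mixtures in every dimension, one may hope that some algorithm retains these three properties.

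We show that for $d\ge3$ no algorithm retains any of them. Let $R_d(n,\kappa,\epsilon)$ be the least number of rounds in which a factor $1+\epsilon$ can be guaranteed. For $\kappa\ge2$, small $\epsilon$, large $n$ and $\kappa/\epsilon\le\sqrt n$, Theorems 1 and 2 give
$$
c\,\frac{\sqrt\kappa\,\log n}{\epsilon}\ \le\ R_d(n,\kappa,\epsilon)\ \le\ C\,\frac{\min\{\kappa,\sqrt\kappa\log n\}\,\log n}{\epsilon}.
$$
The upper bound is attained when $\kappa/\epsilon\le c\log n$.

Earlier work on Wasserstein problems treats the continuum theory [Lav17], the NP-hardness of barycenters in growing dimension [AB21], and the decentralized computation of a single barycenter [Dvi21]. The closest lower bounds come from two other areas.

- In decentralized convex optimization, rates of the form $\sqrt\kappa/\epsilon$ are optimal for black-box methods on worst-case nonsmooth functions [AS15, SBBLM18]. Our bounds concern the specific objective (1) and hold for all algorithms.
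- In Linial's model of local computation [Lin92], which is the model used here, approximating certain integer programs takes $\Omega(\epsilon^{-1}\log n)$ rounds [CL23]. Fractional packing and covering on bounded-degree graphs need a number of rounds independent of $n$ [KMW16]. Our hard instances are convex and have bounded degree.

Several ingredients are borrowed. Averaging locally optimal solutions and subdividing edges are standard in local computation [KMW16, CL23]. Lemma 4 is a Whitney-type construction in the spirit of [LN05]. Encoding a finite metric by one extra particle on wires in $\mathbb R^3$ is due to Andoni, Naor and Neiman [ANN15]. Expanders were used to obstruct Lipschitz extension in [NR17]. The main new steps are to control *arbitrary* output distributions in such an encoding, and to hide a good labelling from every local view.

### A. Notation

The letters $c,C$ denote positive absolute constants that may change from line to line. Hypergraphs are connected, with at least two and at most $n$ vertices, and at most $n$ hyperedges. Vertices are adjacent if they share a hyperedge. The multiplicity of $v$ in the training set is $t_v$. For probability vectors we write $\mathsf H(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. Sums and integrals of measures are mixtures, and we use freely that $W^2$ is jointly convex under mixtures. We fix a minimizer $f^*$ of (1) and put $J^*=J(f^*)$.

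## II. Message Passing on Graphs and Hypergraphs

### A. Rounds and the Condition Number

For $h\in\mathbb R^V$ put
$$
Q(h)=\frac1m\sum_ih_{v_i}^2+\gamma\sum_E\operatorname{Var}_{v\in E}(h_v),\qquad D_v=\frac{t_v}m+\gamma\sum_{E\ni v}\frac1{|E|}.
$$
An instance has *condition number at most $\kappa$* if $\sum_vD_vh_v^2\le\kappa Q(h)$ for all $h$. Equivalently, the normalized Euler–Lagrange matrix $D^{-1}Q$ of the scalar problem has spectrum in $[1/\kappa,1]$. We call an instance *fully labelled* if it satisfies the stronger condition $D_v\le\kappa t_v/m$ for every $v$.

**Definition 1.** In an *$R$-round algorithm*, the output $f_v$ is a function of the vertex names, hyperedges and samples within distance $R$ of $v$. It may also depend on $n,m,\gamma,\kappa,\epsilon$ and a shared random seed. The number $R_d(n,\kappa,\epsilon)$ is the least $R$ for which some such algorithm satisfies $\mathbb EJ(f)\le(1+\epsilon)J^*$ on every instance of condition number at most $\kappa$.

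One iteration of either scheme in [GAHE18] takes $O(1)$ rounds.

### B. One-Dimensional and Gaussian Labels

The following consequence of classical Chebyshev iteration is our benchmark.

**Proposition 1.** *On fully labelled instances, $O(\sqrt\kappa\log(2/\epsilon))$ rounds give a factor $1+\epsilon$ when $d=1$. They give a factor $2(1+\epsilon)$ for Gaussian labels in any dimension.*

*Proof.* First take labels in a Hilbert space, with minimizer $x^*$, so that $J(x)=J(x^*)+Q(x-x^*)$. Let $x^0_v$ be the mean of the samples at $v$. Then $\sum_vD_v\|x_v^0-x_v^*\|^2\le\kappa J(x^*)$.

For a polynomial $P$ with $P(0)=1$, the vector $x^*+P(D^{-1}Q)(x^0-x^*)$ is computable in $\deg P$ rounds. Its relative excess is at most $\kappa\max_{[1/\kappa,1]}\lambda P(\lambda)^2$. Take $P=P_1P_2$, where
$$
P_1(\sin^2\theta)=\frac{\sin((2j+1)\theta)}{(2j+1)\sin\theta},\qquad j=\lceil\sqrt\kappa\rceil .
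$$
Then $\lambda P_1(\lambda)^2\le1/\kappa$. Let $P_2$ be a Chebyshev polynomial of degree $O(\sqrt\kappa\log(2/\epsilon))$ with $P_2(0)=1$ and $P_2^2\le\epsilon$ on $[1/\kappa,1]$. The relative excess is then at most $\epsilon$.

For $d=1$, apply this to quantile functions and project the result onto the convex cone of nondecreasing functions. For Gaussian labels, apply it to the mean and the square root of the covariance. This map is $\sqrt2$-Lipschitz on $\mathcal P_2(\mathbb R^d)$, by the inequality $\||A|-|B|\|_{HS}\le\sqrt2\|A-B\|_{HS}$ of [AY81]. The map $(a,B)\mapsto N(a,BB^\top)$ is 1-Lipschitz and recovers each Gaussian label. ∎

## III. Upper Bounds for Wasserstein Propagation

We solve a weighted problem around each vertex and then glue the solutions.

First add a vertex for each hyperedge $E$, simulated by one of its members. Join it to each $v\in E$ with weight $\gamma/|E|$. Minimizing over its label recovers (1). It therefore suffices to treat $J=\sum_aJ_a$, where $a$ runs over samples $i$ and edges $e=uv$, and
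$$
J_i(f)=\tfrac1mW^2(\mu_i,f_{v_i}),\qquad J_e(f)=\omega_eW^2(f_u,f_v).
$$
The graph has at most $N=2n$ vertices, and $\gamma/N\le\omega_e\le\gamma$. Give each new vertex the degree $D_E=\gamma$. From $h_E^2\le2(h_E-h_v)^2+2h_v^2$ we obtain
$$
\sum_vD_vh_v^2\le5\kappa\Big(\frac1m\sum_ih_{v_i}^2+\sum_{e=uv}\omega_e(h_u-h_v)^2\Big).\tag{2}
$$

### A. Local Solutions

**Lemma 1.** *Let $Y$ be a metric space with at most $N$ points, and let $r>0$. There are probability vectors $p_y$ with $p_y(y)\ge1/N$, each supported in and determined by the open $r$-ball about $y$, with the following property. If $\vartheta=4\log N\cdot\operatorname{dist}(y,y')/r\le1$, then*
$$
|\sqrt{p_y(x)}-\sqrt{p_{y'}(x)}|\le C\vartheta\big(\sqrt{p_y(x)}+N^{-4}\big)\quad\text{for all }x.
$$
*In particular, $\mathsf H(p_y,p_{y'})\le C\vartheta$ for all $y,y'$.*

*Proof.* Put $\tau=N^{-4}$, $a_y(x)=(\tau^{\operatorname{dist}(x,y)/r}-\tau)_+$ and $\sqrt{p_y}=a_y/\|a_y\|_2$. Replacing $y$ by $y'$ changes $a_y+\tau$ by a factor at most $e^\vartheta$. Hence $|a_y-a_{y'}|\le2\vartheta(\min(a_y,a_{y'})+\tau)$. Since $\|a_y\|_2\ge1/2\ge\tau\sqrt N$, the two norms differ by a factor at most $1+4\vartheta$. Dividing gives the estimate. ∎

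Fix $\ell\ge C\sqrt\kappa$, with $C$ large, and apply Lemma 1 to the graph with $r=\lceil4\ell\log N\rceil$. Put $p_i=p_{v_i}$ and $p_e=(p_u+p_v)/2$. Let $\tilde p_e=p_e+N^{-8}$ on the support of $p_e$, and $\tilde p_e=0$ elsewhere. Coordinatewise,
$$
(\sqrt{p_u}-\sqrt{p_v})^2\le\frac{C\tilde p_e}{\ell^2},\qquad|p_u-p_v|\le\frac{C\tilde p_e}\ell,\qquad\tilde p_e\le C\big(\min(p_u,p_v)+N^{-8}\big).\tag{3}
$$
On the closed $r$-ball $B(z)$ about a vertex $z$, let $f^z$ minimize
$$
\sum_{a\subset B(z)}\big(p_a(z)+N^{-2}\big)J_a .
$$
Write $g_v^z=W(f_v^z,f_v^*)$ and $L_e(z)=g_u^z+g_v^z+W(f_u^*,f_v^*)$.

**Lemma 2.** *We have*
$$
\sum_{z,a}p_a(z)J_a(f^z)\le\Big(1+\frac1N\Big)J^*,\qquad S':=\sum_{z,e}\omega_e\tilde p_e(z)L_e(z)^2\le C\kappa J^*.
$$

*Proof.* Compare $f^z$ with $f^*$ and sum over $z$. Since $\sum_zp_a(z)=1$, this proves the first bound. It also shows that $\sum_{a\subset B(z)}J_a(f^z)\le2N^2J^*$.

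Put $S=\sum_{z,v}D_vp_v(z)(g_v^z)^2$. Then $\gamma(g_z^z)^2\le N^2S$. Cauchy–Schwarz along a shortest path from $z$ to $v\in B(z)$ gives
$$
\gamma W^2(f_z^z,f_v^z)\le2N^4J^*,\qquad\gamma W^2(f_z^*,f_v^*)\le N^2J^*.
$$
Thus $\gamma(g_v^z)^2\le CN^4(S+J^*)$. There are at most $N^3$ pairs $(z,e)$, so the last inequality in (3) gives $S'\le C(S+J^*)$.

Apply (2) to $h_v=\sqrt{p_v(z)}\,g_v^z$, extended by zero. The triangle inequality gives
$$
\tfrac1mh_{v_i}^2\le2p_i(z)\big(J_i(f^z)+J_i(f^*)\big),\qquad |g_u^z-g_v^z|\le W(f_u^z,f_v^z)+W(f_u^*,f_v^*).
$$
Summing over $z$ and using (3), we get $S\le C\kappa(J^*+S'/\ell^2)$. The choice of $\ell$ lets us absorb the last term. ∎

### B. Interpolating Between Soft Labels

Mixing the local solutions will lose a factor $1+O(\kappa/\ell)$. To improve on this, we keep a little mass in transit between them. For a curve $\Gamma$ on $[0,1]$, let $\mathcal A(\Gamma)=\int|\dot\Gamma|^2$, and let $\bar\Gamma$ be the law of $\Gamma(\theta)$ for uniform $\theta$.

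**Lemma 3.** *In a metric space, let $\Gamma_{zz'}$ be a curve from $x_z$ to $x_{z'}$ for each ordered pair of indices. Put $\Pi(p)=\sum_{z,z'}p(z)p(z')\bar\Gamma_{zz'}$. Then*
$$
W^2(\Pi(p),\Pi(p'))\le C\sum_{z,z'}\big(\mathcal A(\Gamma_{zz'})+\mathcal A(\Gamma_{z'z})\big)\big(p(z)+p'(z)\big)\big(\sqrt{p(z')}-\sqrt{p'(z')}\big)^2 .
$$

*Proof.* Consider first curves $\Gamma_j$ with a common starting point, whose weights change from $p_j$ to $p_j'$. Put $M_j=\max(p_j,p_j')$ and $\delta_j=|p_j-p_j'|/M_j$.

Match parameter $\theta$ on the lighter copy of $\Gamma_j$ with parameter $\delta_j+(1-\delta_j)\theta$ on the heavier copy. By Cauchy–Schwarz this costs at most $M_j\delta_j^2\mathcal A(\Gamma_j)$. The unmatched mass has parameter in $[0,\delta_j]$, and the cost of moving it to the starting point obeys the same bound. The total cost is therefore at most
$$
3\sum_jM_j\delta_j^2\mathcal A(\Gamma_j)\le12\sum_j\big(\sqrt{p_j}-\sqrt{p_j'}\big)^2\mathcal A(\Gamma_j).
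$$
Use this to change the factor $p(z')$ with $z$ fixed. Then reverse the curves and change the factor $p(z)$. ∎

Wasserstein geodesics need not depend continuously on their endpoints, so we need a substitute.

**Lemma 4.** *Let $Y\subset\mathcal P_2(\mathbb R^d)$ have at most $2N$ points. For $y,y'\in Y$ there are $CW(y,y')$-Lipschitz curves $\Gamma_{y,y'}$ from $y$ to $y'$ such that*
$$
W(\Gamma_{x,x'}(\theta),\Gamma_{y,y'}(\theta))\le C\log N\,\big(W(x,y)+W(x',y')\big).
$$

*Proof.* Fix a geodesic for each ordered pair in $Y$. For a probability vector $q$ on $Y$, let $\Lambda(q)\in\mathcal P_2(\mathbb R^d)$ be the mixture with mixing law $\Pi(q)$. By Lemma 3,
$$
W(\Lambda(q),\Lambda(q'))\le C\operatorname{diam}(\operatorname{supp}q\cup\operatorname{supp}q')\,\mathsf H(q,q').\tag{4}
$$
Let $p_{y,s}$ be the vectors of Lemma 1 for $Y$ at radius $s$. Choose a Lipschitz function $\omega\ge0$ supported in $[\frac12,1]$ with $\int\omega^2\,ds/s=1$. Put $q_{y,r}=\int\omega(s/r)^2p_{y,s}\,ds/s$. Since $\mathsf H$ decreases when the variable $s$ is integrated out,
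$$
\mathsf H(q_{y,r},q_{x,r'})\le C\big(\log N\cdot W(x,y)/r+|\log(r/r')|\big).\tag{5}
$$
Choose a Lipschitz function $\phi$ equal to $0$ on $[0,\frac13]$ and to $\pi/2$ on $[\frac23,1]$. With $r=\min(\theta,1-\theta)W(y,y')$, define
$$
\Gamma_{y,y'}(\theta)=\Lambda\big(\cos^2\phi(\theta)\,q_{y,r}+\sin^2\phi(\theta)\,q_{y',r}\big),
$$
where $q_{y,0}$ is the point mass at $y$.

The argument of $\Lambda$ is supported within $4r$ of $y$ if $\theta\le\frac12$, and within $4r$ of $y'$ otherwise. Hence $\Gamma_{y,y'}(\theta)$ is within $Cr$ of that endpoint. By (4) and (5), its speed is at most $Cr/\min(\theta,1-\theta)=CW(y,y')$.

Now put $\Delta=W(x,y)+W(x',y')$. The radii for the two pairs differ by at most $\Delta/2$. If $\Delta\ge r/2$, both curves are within $C\Delta$ of the same point. Otherwise (4) and (5) bound their distance by $Cr\cdot\log N\cdot\Delta/r$. ∎

### C. Gluing

**Theorem 1 (Upper Bound).** *For every $d\ge1$, $\kappa\ge1$ and $0<\epsilon\le1$,*
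$$
R_d(n,\kappa,\epsilon)\le C\epsilon^{-1}\min\{\kappa,\sqrt\kappa\log n\}\log n .
$$
*The algorithms are deterministic.*

*Proof.* We may assume $\epsilon\ge2/N$, since in $N$ rounds every vertex sees the whole instance. In $O(\ell\log N)$ rounds each vertex $z$ computes $f^z$ and sends it to all of $B(z)$. For an edge $e=uv$, abbreviate $a_z=W(f_u^z,f_v^z)$ and $L_z=L_e(z)$.

*First algorithm.* Output $f_v=\sum_zp_v(z)f_v^z$. By convexity, $J_i(f)\le\sum_zp_i(z)J_i(f^z)$. On an edge, match the common part of $p_u$ and $p_v$. For the rest use $W(f_u^z,f_v^{z'})\le L_z+L_{z'}$. This gives
$$
W^2(f_u,f_v)\le\sum_zp_e(z)a_z^2+2\sum_z|p_u(z)-p_v(z)|L_z^2 .
$$
By (3) and Lemma 2, $J(f)\le(1+1/N+C\kappa/\ell)J^*$. Take $\ell=C\kappa/\epsilon$.

*Second algorithm.* For each pair $z,z'$, apply Lemma 4 to the set of all values of $f^z$ and $f^{z'}$, making all choices by a fixed rule. Let $\Gamma_v^{zz'}$ be the resulting curve from $f_v^z$ to $f_v^{z'}$. For $0<\lambda<1$, output
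$$
f_v=(1-\lambda)\sum_zp_v(z)f_v^z+\lambda\sum_{z,z'}p_v(z)p_v(z')\int_0^1\Gamma_v^{zz'}(\theta)\,d\theta .
$$
The Lipschitz bound on the curves gives $J_i(f)\le(1+C\lambda)\sum_zp_i(z)J_i(f^z)$.

Fix $e=uv$. Form a metric graph $\mathcal K$ whose nodes are the $z$ with $p_e(z)>0$. Give it an arc of length $C(L_z+L_{z'})$ for every ordered pair, loops included. For $C$ large, the curves $\Gamma_u^{zz'}$ and $\Gamma_v^{zz'}$ define 1-Lipschitz maps $\Phi_u,\Phi_v:\mathcal K\to\mathcal P_2(\mathbb R^d)$.

Apply Lemma 3 in $\mathcal K$ to the curves that traverse an arc in time $\lambda$ and then rest. With $\pi_v=\Pi(p_v)$ we have $f_v=\int\Phi_v\,d\pi_v$, and likewise for $u$. By (3),
$$
W^2(\pi_u,\pi_v)\le\frac C{\lambda\ell^2}\sum_z\tilde p_e(z)L_z^2 .
$$
Put $a(x)=W(\Phi_ux,\Phi_vx)$. On the arc $zz'$, Lemma 4 gives $a\le C\log N\,(a_z+a_{z'})$. We bound $W^2(\Phi_ux,\Phi_vx')$ in three cases.

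- If $x=x'$ is the node $z$, it equals $a_z^2$.
- If $x$ is interior to an arc, it is at most $2a(x)^2+2\operatorname{dist}(x,x')^2$. The symmetric bound holds if $x'$ is interior to an arc.
- If $x,x'$ are distinct nodes, it is at most $4\operatorname{dist}(x,x')^2$, because $a_x\le L_x\le\operatorname{dist}(x,x')$.

Integrating against an optimal coupling of $\pi_u$ and $\pi_v$ yields
$$
W^2(f_u,f_v)\le(1+C\lambda\log^2N)\sum_zp_e(z)a_z^2+\frac C{\lambda\ell^2}\sum_z\tilde p_e(z)L_z^2 .
$$
By Lemma 2, $J(f)\le\big(1+1/N+C\lambda\log^2N+C\kappa/(\lambda\ell^2)\big)J^*$. Take $\lambda=c\epsilon/\log^2N$ and $\ell=C\epsilon^{-1}\sqrt\kappa\log N$. ∎

## IV. Lower Bounds for Wasserstein Propagation

In the hard instances, the samples at a vertex describe a list of acceptable *colors*. One color lies on every list, and using it everywhere is nearly optimal. No small neighborhood identifies this color. Expansion then forces the outputs of neighboring vertices to disagree. We must prove this for arbitrary outputs, which may blend colors by mixing or by displacement.

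### A. Encoding a Metric in Soft Labels

In this section all measures have the same total mass, which need not be one. Normalizing it rescales every cost by the same factor.

**Lemma 5.** *Let $(X,\mathsf d)$ be a finite metric space of diameter $A^2\ge4$, and let $0<\eta<1$. There are measures $(\nu_x)_{x\in X}$ on $\mathbb R^3$, with a number of atoms polynomial in $|X|,A,1/\eta$, such that the following holds. Every measure $f$ of the same mass and finite second moment determines a vector $s(f)\in\mathbb R^X$ and a signed measure on $X$. Write $\hat g(f)$ for the integral of $g$ against the latter. Then $s(\nu_x)=0$, $\hat g(\nu_x)=g(x)$, and:*

*(a) $W^2(\nu_x,\nu_y)\le\mathsf d(x,y)+\eta$.*

*(b) $\|s(f)-s(f')\|_2^2\le36W^2(f,f')$.*

*(c) If $g$ is an $L$-Lipschitz map from $X$ to a normed space and $\|g\|\le LA^2$, then*
$$
\|\hat g(f)-\hat g(f')\|\le8L\Big(W^2(f,f')+\sum_{x:\,g(x)\ne0}\big(s_x(f)^2+s_x(f')^2\big)\Big).
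$$
*In particular, $\|\hat g(f)-g(x)\|\le296L\,W^2(f,\nu_x)$.*

*(d) Let $0<\epsilon<1$ and $M\ge16/\epsilon^2$. Let $X_1,\dots,X_M\subset X$ be disjoint, with $\mathsf d(X_j,X\setminus X_j)\ge1$, and let $x_j\in X_j$. Put $F=\frac1M\sum_jW^2(f,\nu_{x_j})$. Then*
$$
\tfrac14\|s(f)\|_2^2\le F-1+\epsilon+(1+296F)/M .
$$

*Proof.* Identify $X$ with $\{5A,10A,\dots,5|X|A\}$, and let $I$ be its convex hull. For $x\in X$, let $S_x$ be the union of the *bar* $I\times\{x\}\times\{5A\}$ and the *comb*
$$
\big(\{x\}\times I\times\{0\}\big)\ \cup\ \bigcup_{y\in X}\{(x,y)\}\times\big[0,\,5A-\sqrt{\mathsf d(x,y)}\big].
$$
Each $S_x$ is connected, and $\operatorname{dist}(S_x,S_y)^2=\mathsf d(x,y)$. A ball of radius $2A$ meets at most one comb and one bar, hence at most two of the sets $S_x$. Put $S=\bigcup_xS_x$.

Subdivide the segments of $S$ into steps of length at most $\eta/\operatorname{length}(S)$. Include all endpoints, all junctions and all points $(x,y,5A)$. Let $\beta$ be the counting measure on the subdivision points. Let $\nu_x$ be $\beta$ plus a unit mass at $(x,x,0)$.

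(a) Follow a simple path from $(x,x,0)$ through $S_x$, across one shortest gap, and through $S_y$ to $(y,y,0)$. Shift one unit of mass along each step. The gap costs $\mathsf d(x,y)$, and the other steps cost at most $\eta$ in total.

(b) Put $\delta(\xi)=\operatorname{dist}(\xi,S)$ and
$$
\psi_x=\big(2\min(\delta,A)-\operatorname{dist}(\cdot,S_x)\big)_+,\qquad s_x(f)=\|\psi_x\|_{L^2(f)} .
$$
Each $\psi_x$ is 3-Lipschitz and at most $\delta$, and at most two of them are nonzero at any point. Hence $\sum_x|\psi_x(\xi)-\psi_x(\xi')|^2\le36|\xi-\xi'|^2$. Apply Minkowski's inequality along an optimal coupling.

(c) Let $x(\xi)$ index a set $S_x$ nearest to $\xi$, chosen measurably. Put $G(\xi)=g(x(\xi))$ if $\delta(\xi)\le A$, and $G(\xi)=0$ otherwise. Define $\hat g(f)=\int G\,d(f-\beta)$.

Suppose $G(\xi)\ne0$. Then $\delta(\xi)=\psi_{x(\xi)}(\xi)$. If $\delta(\xi')\le A$, then
$$
\sqrt{\mathsf d(x(\xi),x(\xi'))}\le\delta(\xi)+|\xi-\xi'|+\delta(\xi')\le2\delta(\xi)+2|\xi-\xi'|.
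$$
Otherwise $A\le\delta(\xi)+|\xi-\xi'|$. In both cases,
$$
\|G(\xi)-G(\xi')\|\le8L\big(\psi_{x(\xi)}(\xi)^2+|\xi-\xi'|^2\big).
$$
The case $G(\xi')\ne0$ is symmetric. Integrating proves the first claim, and (b) then gives the second.

(d) Let $\delta_j$ be the distance to $\bigcup_{x\in X_j}S_x$. Define
$$
V_j=\{\xi:\delta(\xi)\le A,\ x(\xi)\in X_j\},\qquad T_j=\{\delta\ge\epsilon/2,\ \delta_j^2<\delta^2+1\}.
$$
For every $\xi\in\mathbb R^3$ and $\xi'\in S$ we claim that
$$
|\xi-\xi'|^2\ge\delta(\xi)^2+(1-\epsilon)\big(1_{V_j}(\xi')-1_{V_j}(\xi)\big)-1_{T_j}(\xi).\tag{6}
$$
Only the case $\xi'\in V_j$, $\xi\notin V_j\cup T_j$ needs checking. There, either $\delta_j^2\ge\delta^2+1$, or $\delta<\epsilon/2$ and $\delta_j\ge1-\delta$. Both imply $\delta_j^2\ge\delta^2+1-\epsilon$, which proves (6).

We also have $\frac1M\sum_j1_{T_j}\le\delta^2/2$. This is clear where $\delta>A$. Elsewhere at most two indicators are nonzero, and $2/M\le\epsilon^2/8$.

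Integrate (6) against an optimal coupling of $f$ and $\nu_{x_j}$, and average over $j$. With $g$ the indicator of $\bigcup_jX_j$, we get
$$
F\ge\tfrac12\int\delta^2\,df+(1-\epsilon)\big(1-\hat g(f)/M\big).
$$
Finally, $\hat g(f)\le1+296F$ by (c), and $\|s(f)\|_2^2\le2\int\delta^2\,df$. ∎

### B. Hiding a Color

**Lemma 6.** *For every integer $\rho\ge1$ there is $c_\rho>0$ such that, for all large $k$, the following objects exist: a 24-regular multigraph $B$ on $2^{3k}-1$ vertices with spectral gap at least $c$, an $\mathbb F_2$-vector space $Z$ of dimension $5\rho k$, and vectors $(\theta_b)_{b\in B}$ in $Z$. They satisfy:*

*(a) Every nontrivial character of $Z$ has mean at most $\frac12$ on $(\theta_b)$.*

*(b) With $r=\lfloor c_\rho k\rfloor$, the space $U_b=\operatorname{span}\{\theta_{b'}:\operatorname{dist}(b,b')\le r\}$ has dimension at most $k$.*

*Proof.* Let $\mathbb F=\mathbb F_2(\alpha)$ have $2^k$ elements. The vertex set is $\mathbb F^3\setminus\{0\}$. Join each $b$ to its images under the twelve elementary matrices with off-diagonal entry $1$ or $\alpha$.

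These are connected Schreier graphs of $SL_3(\mathbb F_2[t])$ for one fixed generating set. That group is a lattice in $SL_3(\mathbb F_2((1/t)))$, so it has Kazhdan's property (T). The graphs therefore have a uniform spectral gap [BHV08, Chapters 1 and 6].

Put $q=5\rho$ and $Z=\mathbb F^q$. Following the powering construction of [AGHP92], let
$$
\theta_b=(b_1,\ b_1b_2,\ \dots,\ b_1b_2^{q-1}).
$$
A nontrivial character takes the value $(-1)^{\operatorname{Tr}(b_1P(b_2))}$ at $\theta_b$, where $P\ne0$ has degree less than $q$. Its mean over $\mathbb F^3$ is at most $q/2^k$, and deleting $b=0$ lowers the mean. This proves (a).

If $\operatorname{dist}(b,b')\le r$, each coordinate of $b'$ is an $\mathbb F_2$-combination of the elements $\alpha^ib_j$ with $i\le r$. So each coordinate of $\theta_{b'}$ lies in the span of the elements $\alpha^ib_1^{i_1}b_2^{i_2}b_3^{i_3}$ with $i\le qr$ and $i_1,i_2,i_3\le q$. Hence $\dim U_b\le q(qr+1)(q+1)^3$, which proves (b) for small $c_\rho$. ∎

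We use both spectral gaps in their $\ell_1$ form. For $\ell_1$-valued maps, and independent uniform $b\in B$ and $z,z'\in Z$,
$$
\mathbb E\|w_b-\mathbb Ew_b\|_1\le\frac C{|B|}\sum_{b\sim b'}\|w_b-w_{b'}\|_1,\qquad
\mathbb E\|w^z-w^{z'}\|_1\le2\,\mathbb E\|w^z-w^{z+\theta_b}\|_1.\tag{7}
$$
Both follow by applying the Poincaré inequality to the indicators of the level sets of each coordinate and integrating over the levels.

### C. Round Lower Bounds for Soft Label Propagation

**Theorem 2 (Lower Bound).** *There are absolute constants $c,n_0>0$ such that the following holds for $d\ge3$, $n\ge n_0$, $\kappa\ge2$ and $0<\epsilon\le c$.*

*(i) If $\kappa/\epsilon\le\sqrt n$, then $R_d(n,\kappa,\epsilon)\ge c\,\epsilon^{-1}\sqrt\kappa\,\log n$.*

*(ii) If $\kappa/\epsilon\le c\log n$, then $R_d(n,\kappa,\epsilon)\ge c\,\epsilon^{-1}\kappa\log n$.*

*Both bounds hold on fully labelled graphs of degree at most 27, known to every vertex in advance, whose labels have $n^{O(1)}$ atoms.*

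*Proof.* The labels will lie in $\mathbb R^3$. Projecting the outputs onto $\mathbb R^3$ cannot increase $J$, so assume $d=3$. Put
$$
K=\frac{\kappa-1}{54},\quad\eta=\frac\epsilon{1+3K},\quad M=\lceil16/\epsilon^2\rceil,\quad\rho=10^4,\quad k=\lfloor\tfrac17\log_2n\rfloor .
$$
Note that $K\asymp\kappa$. Take $B,Z,\theta_b,U_b,r$ from Lemma 6. An integer $1\le\ell\le\kappa/\epsilon$ will be chosen at the end, and no constant depends on it.

*The graph.* Insert $2\ell$ vertices into each edge of $B$ to obtain $B_\ell$. The vertices nearest to $b\in B$ form its *cell*, of size $1+24\ell$.

In case (i), let $T$ be a single vertex. In case (ii), let $T$ be a cubic expander in which every ball of radius $\rho/\eta$ has at most $\eta|T|$ vertices. One can take $|T|\le e^{C\kappa/\epsilon}\le n^{1/4}$.

Our graph is the Cartesian product of $B_\ell$ and $T$. For large $n$ it has at most $n$ vertices and at most $n$ edges.

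*The labels.* Let $X_0$ be the following bipartite graph. On one side are the colors $z\in Z$. On the other are the triples $(b,\mathcal C,j)$ with $b\in B$, $\mathcal C\in Z/U_b$ and $j\le M$. Join $z$ to $(b,\mathcal C,j)$ when $z\in\mathcal C$. This graph is connected, because Lemma 6(a) implies that the $\theta_b$ span $Z$. Let $\mathsf d_0$ be its path metric.

Colors at distance less than $\rho+1$ differ by a sum of $\rho$ elements of $\bigcup_bU_b$. This union has at most $2^{4k}$ elements. So for independent uniform colors,
$$
\mathbb P\big(\mathsf d_0(z,z')<\rho+1\big)\le2^{4\rho k}/|Z|\le\tfrac14.\tag{8}
$$
Apply Lemma 5 to $X=X_0\times T$ with the metric $\mathsf d=\mathsf d_0+\eta\operatorname{dist}_T$. By (8), its diameter exceeds $\rho$.

There is one instance for each $z\in Z$. In it, a vertex $(u,y)$ with $u$ in the cell of $b$ receives the $M$ samples
$$
\nu_{((b,\,z+U_b,\,j),\,y)},\qquad j=1,\dots,M.
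$$
The barycenter cost of an edge is $\frac14W^2$. With $\gamma=4K/|V|$, the objective is therefore $J=F+K\Delta$, where
$$
F=\frac1m\sum_iW^2(\mu_i,f_{v_i}),\qquad\Delta=\frac1{|V|}\sum_{v\sim v'}W^2(f_v,f_{v'}).
$$
The instance is fully labelled, since $D_v\le(1+54K)/|V|=\kappa t_v/m$. By Lemma 5(a), the labelling $f_{(u,y)}=\nu_{(z,y)}$ shows that $J^*\le1+\eta+3K\eta=1+\epsilon$.

Suppose an algorithm achieves the factor $1+\epsilon$ in at most $r\ell$ rounds. Fix a seed for which its outputs $f^z$ satisfy $\mathbb E_zJ(f^z)\le1+3\epsilon$. From now on $F$ and $\Delta$ denote averages over $z$, and $\mathbb E$ averages uniformly over all free indices. Then $F\le2$. Lemma 5(d), with $X_j=\{(b,z+U_b,j)\}\times T$, gives
$$
K\Delta+\tfrac14\mathbb E\|s(f_v^z)\|_2^2\le C\epsilon .\tag{9}
$$

*Step 1: reading a color from the output.* For $y\in T$ define
$$
\chi_y(y')=\big(1-\eta\operatorname{dist}_T(y,y')/\rho\big)_+,\qquad g_y(x,y')=\chi_y(y')\,\mathbf e_x\in\ell_1(X_0).
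$$
The map $g_y$ is 2-Lipschitz. Put
$$
w_{u,y}^z=\hat g_y(f_{u,y}^z),\qquad\sigma_{u,y}^z=\sum_{x\in X:\,g_y(x)\ne0}s_x(f_{u,y}^z)^2,\qquad\bar\sigma=\mathbb E\sigma_{u,y}^z .
$$
By (9), $\bar\sigma\le C\epsilon$.

In case (ii) we can do better. Let $\bar s_u^z$ be the mean of $s(f_{u,y}^z)$ over $y$. The spectral gap of $T$ and Lemma 5(b) give
$$
\mathbb E\|s(f_{u,y}^z)-\bar s_u^z\|_2^2\le C\Delta,\qquad\mathbb E\|\bar s_u^z\|_2^2\le36F.
$$
Each $x\in X$ satisfies $g_y(x)\ne0$ for at most a fraction $\eta$ of the vertices $y$. Hence
$$
\bar\sigma\le C(\Delta+\eta F)\le C\epsilon/\kappa\qquad\text{in case (ii).}\tag{10}
$$

*Step 2: the reading is nearly constant on the graph.* Fix $z$, $y$ and an integer $1\le h\le\ell$. Let $b\sim b'$, and let $u,u'$ be uniform in their cells. Join $u$ to $u'$ by a simple path inside the two cells. Mark its endpoints and every $h$-th vertex, with a uniformly random offset.

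Apply Lemma 5(c) to consecutive marked vertices. The squared distance between their outputs is at most $h$ times the sum of the squared distances along the intervening edges. Therefore
$$
\mathbb E_{u,u'}\|w_{u,y}^z-w_{u',y}^z\|_1\le C\Big(h\sum_{a\sim a'}W^2(f_{a,y}^z,f_{a',y}^z)+\frac1h\sum_a\sigma_{a,y}^z\Big),
$$
where both sums run over the two cells.

Let $\tilde w_{b,y}^z$ be the mean of $w_{u,y}^z$ over the cell of $b$. Let $\bar w_y^z$ be its mean over all $u$. Summing over $b\sim b'$ and using the first inequality in (7), we obtain
$$
\mathbb E\|\tilde w_{b,y}^z-\bar w_y^z\|_1\le C\ell\,(h\Delta+\bar\sigma/h).\tag{11}
$$

*Step 3: the reading barely depends on the hidden color.* In $r\ell$ rounds, a vertex in the cell of $b$ sees only cells $b'$ with $\operatorname{dist}(b,b')\le r$. For those cells, $\theta_b\in U_{b'}$. The vertex thus has the same view in the instances $z$ and $z+\theta_b$, and so
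$$
\tilde w_{b,y}^z=\tilde w_{b,y}^{z+\theta_b}.
$$
The pair $(z+\theta_b,b)$ is again uniform. By (11), the triangle inequality and the second inequality in (7),
$$
\mathbb E\|\bar w_y^z-\bar w_y^{z'}\|_1\le C\ell\,(h\Delta+\bar\sigma/h).\tag{12}
$$

*Step 4: the reading must depend on the hidden color.* Let $\phi_z=(1-\mathsf d_0(\cdot,z)/\rho)_+$ on $X_0$. The product $\phi_z\chi_y$ is $(1/\rho)$-Lipschitz on $X$. For $u$ in the cell of $b$, put $x=(b,z'+U_b,j)$. Lemma 5(c) gives
$$
\big|\langle\phi_z,w_{u,y}^{z'}\rangle-\phi_z(x)\big|\le\frac{296}\rho\,W^2\big(f_{u,y}^{z'},\nu_{(x,y)}\big).
$$
The node $x$ is adjacent to $z'$. So $\phi_z(x)=1-1/\rho$ if $z'=z$, and $\phi_z(x)=0$ if $\mathsf d_0(z,z')\ge\rho+1$. Averaging and using (8),
$$
\mathbb E\|\bar w_y^z-\bar w_y^{z'}\|_1\ge\mathbb E\langle\phi_z,\bar w_y^z-\bar w_y^{z'}\rangle\ge1-\frac{1+592F}\rho-\frac14\ge\frac12.\tag{13}
$$

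*Step 5: choice of $\ell$.* By (9), (12) and (13), every integer $1\le h\le\ell$ satisfies
$$
1\le C\ell\,(h\epsilon/\kappa+\bar\sigma/h).
$$
In case (i), take $h=\lceil\sqrt\kappa\rceil$ to get $1\le C_1\ell\epsilon/\sqrt\kappa$, with an absolute $C_1\ge1$. This is false for $\ell=\lfloor\sqrt\kappa/(2C_1\epsilon)\rfloor$, which is at least $h$ when $\epsilon$ is small.

In case (ii), take $h=1$ and use (10) to get $1\le C_2\ell\epsilon/\kappa$, with an absolute $C_2\ge1$. This is false for $\ell=\lfloor\kappa/(2C_2\epsilon)\rfloor$.

In each case more than $r\ell$ rounds are needed, and $r\ge c\log n$. Finally, $|X|$, $A$ and $1/\eta$ are polynomial in $n$, so the number of atoms is too. ∎

**Remark 1.** No constant factor $\Lambda\ge1$ can be reached in a number of rounds independent of $n$. Repeat case (ii) with $M=\ell=h=1$, $\eta=1/(1+3K)$ and $\rho=\lceil10^4\Lambda\rceil$. Then $J^*\le2$, so $F\le2\Lambda$ and $\Delta\le2\Lambda/K$; these bounds replace (9). The first inequality in (10), together with (12) and (13), gives $1\le C\Lambda/\kappa$. This is false when $\kappa$ is a large multiple of $\Lambda$. For that $\kappa$ and all large $n$, at least $c_\Lambda\log n$ rounds are needed. So the Gaussian guarantee of Proposition 1 does not extend to general labels with any constant.

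## V. Conclusion

We determined the round complexity of Wasserstein propagation for labels of dimension at least three. The bounds match up to constants when the condition number is bounded, and also when $\kappa/\epsilon\le c\log n$. In the rest of the range $\kappa/\epsilon\le\sqrt n$ they differ by a factor $O(\min\{\sqrt\kappa,\log n\})$. The lower bounds apply to the min-sum and alternating schemes of [GAHE18], and to any local modification of them. For example, on a well-conditioned graph, relative error $n^{-1/3}$ can require order $n^{1/3}\log n$ iterations, whereas one-dimensional labels on the same graph need $O(\log n)$.

Three questions remain: (i) the complexity for planar labels, where the construction of Lemma 5 is unavailable; (ii) the remaining logarithmic factor for large $\kappa$; and (iii) whether Theorem 1, which counts only rounds, can be matched with short messages and cheap local updates.
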